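\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Dev}{\mathrm{Dev}}
\newcommand{\PP}{\mathbb P}
\newcommand{\pf}[1]{\medskip\noindent\textit{#1.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{The range of asymptotic normality for multilayer neutron detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multilayer neutron detector records how many neutrons are absorbed in each of its $k$ layers. The maximum likelihood estimator of the wavelengths is known to be consistent and asymptotically normal when the beam and the detector are fixed and the expected number $N$ of neutrons tends to infinity.

We let the number $s$ of spectral lines, their positions and intensities, and $k$ all vary with $N$. We prove finite-sample normal and chi-square approximations for every $k\ge 2s$. For bounded $k$ we give a necessary and sufficient condition for asymptotic normality. For regularly spread lines we find the exact threshold $s=\log N/(2\Psi)+O(\log\log N)$. Below it the estimator is asymptotically normal. Above it no test can distinguish the beam from one with $s-1$ lines. The constant $\Psi$ is an explicit function of $k/s$, which decreases strictly up to an explicit number of layers per line and is constant from there on.
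\end{abstract}

\section{Introduction}

The boron-10 detectors developed for the European Spallation Source are built from many thin absorbing layers. The chance that a layer stops a neutron depends on the neutron's wavelength. The decay of the counts with depth therefore carries information about the spectrum of the beam, although no individual wavelength is measured.

Anevski \textit{et al.} (2016) modelled the counts as a sequentially thinned Poisson process. Their Theorem 1 states that, for a monochromatic beam, the maximum likelihood estimator (mle) of the absorption probability and the intensity is strongly consistent and asymptotically normal. Anevski \& Pastukhov (2018) extended this to a beam with $s$ lines, taking the total intensity as given and using exactly $2s-1$ layers. In both papers the beam and the detector stay fixed while the exposure grows. The limit theorems thus do not say how many lines a given exposure can handle, how close or how weak the lines may be, or how many layers they call for.

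The expected counts form a sum of exponentials, so the problem is related to finite mixtures and to Prony's problem. Optimal rates for finite mixtures were found by Heinrich \& Kahn (2018) and Wu \& Yang (2020). Rates that depend on the separation of the components appear in Hundrieser \textit{et al.} (2025) and Nguyen \textit{et al.} (2026), and weak limits of the mle in Le \textit{et al.} (2026). For Prony's problem, a cluster of $s$ nodes with spacing $\Delta$ tolerates deterministic noise of order $\Delta^{2s-1}$, see Batenkov \textit{et al.} (2021) and Katz \textit{et al.} (2023). The constants there depend on $s$. That the number of recoverable decay rates grows only slowly with the signal-to-noise ratio has long been understood from singular value analysis, cf.\ Bertero \textit{et al.} (1982).

To our knowledge, none of this work determines where asymptotic normality ends. The standard errors grow exponentially in $s$, so an argument that loses a factor exponential in $s$ cannot locate the threshold. The estimates in this paper lose only polynomial factors.

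We obtain three main results. The first is a finite-sample version of the theorem of Anevski \textit{et al.} (2016), with absolute constants, for any number of lines and any $k\ge2s$. The second is a necessary and sufficient condition for asymptotic normality when $k$ is bounded. The third is the exact threshold for a growing number of lines, together with the number of layers beyond which this threshold no longer improves.

Section 2 describes the model. Section 3 contains the finite-sample result (Theorem \ref{T1}), its converse (Theorem \ref{T2}) and the consequences for wavelengths. Section 4 evaluates the standard errors (Theorem \ref{T3}) and gives the threshold (Theorem \ref{T4}). Section 5 discusses the results. The proofs are in the Appendix.

\section{Scheme of the detector and the beam}

The beam is a superposition of $s$ independent Poisson streams, called lines, with intensities $\lambda_1,\dots,\lambda_s>0$. A neutron of line $j$ that reaches a layer is absorbed and counted there with probability $p_j$, independently of everything else. Otherwise it moves on to the next layer. We assume $1>p_1>\dots>p_s>0$.

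The experiment consists of $n$ runs of length $t$. Put
\[
N=nt\sum_l\lambda_l,\qquad q_j=\frac{\lambda_j}{\sum_l\lambda_l},\qquad y_j=1-p_j,\qquad w_j=nt\lambda_jp_j .
\]
Number the layers $0,\dots,k-1$, and let $X_i$ be the count in layer $i$, summed over the runs. These sums are sufficient.

\begin{lem}
The counts $X_0,\dots,X_{k-1}$ are independent Poisson variables with means $m_i=\sum_{j=1}^sw_jy_j^i$.
\end{lem}

This is the thinning property of the Poisson process, cf.\ Lemma 2.1 in Anevski \& Pastukhov (2018). The unknown parameter $\theta=(p,\lambda)$ has $2s$ coordinates, and we assume $k\ge2s$ throughout.

\section{Inference for the parameters}

\subsection{The mle of the absorption probabilities and the intensities}

For a candidate $\theta'$ with means $m_i'$, the log-likelihood and the (half) deviance are
\[
\ell(\theta')=\sum_i(X_i\log m_i'-m_i'),\qquad
\Dev(\theta')=\sum_i\Big(X_i\log\frac{X_i}{m_i'}-X_i+m_i'\Big).
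\]
We maximise $\ell$ over all $w_j'\ge0$ and $0\le y_1'\le\dots\le y_s'\le1$. No separation and no bound on the intensities is imposed. A maximiser exists, since $\ell$ is upper semicontinuous and tends to $-\infty$ as $\sum w_j'\to\infty$. Given any measurable maximiser, the mle $\hat\theta$ is defined by $\hat p_j=1-\hat y_j$ and $\hat\lambda_j=\hat w_j/(nt\hat p_j)$, with $\hat\lambda_j=0$ if $\hat p_j=0$.

The information matrix of the whole experiment is
\[
J=\sum_{i<k}\frac{\nabla_\theta m_i\,\nabla_\theta m_i^T}{m_i}.
\]
By Hermite interpolation it is invertible exactly when $k\ge2s$. Let $G=(G_p,G_\lambda)$ have the law $\mathcal N(0,J^{-1})$, and let $\sigma_j$ be the standard deviation of $G_{p_j}$. We compare it with the distance to the nearest other line:
\[
\Delta_j=\min_{l\ne j}|p_j-p_l|,\qquad \Delta=\min_j\Delta_j,\qquad
\rho_j=\frac{\sigma_j}{\Delta_j},\qquad \rho=\max_j\rho_j .
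\]
If $s=1$ we set $\Delta_1=1$.

\subsubsection{Finite-sample and asymptotic properties of the mle}

With $A$ ranging over all products of intervals, define
\begin{align*}
d_p&=\sup_A|\PP(\hat p-p\in A)-\PP(G_p\in A)|,\\
d_\theta&=\sup_A|\PP(\hat\theta-\theta\in A)-\PP(G\in A)|,\\
d_{LR}&=\sup_x|\PP(2\ell(\hat\theta)-2\ell(\theta)\le x)-\PP(\chi^2_{2s}\le x)|.
\end{align*}

\begin{theorem}\label{T1}
There is an absolute constant $C$ with the following property. Let $L$ be any number such that
\[
L\ge\min(k,\log N),\qquad L\ge\max_j\frac1{p_j(1-p_j)},
\]
and suppose that $\varepsilon:=L^C\rho\le1$.

(i) With probability at least $1-e^{-L}$ the maximiser is unique, has $s$ distinct lines, and satisfies
\[
|\hat p_j-p_j|\le L^C\sigma_j,\qquad|\hat\lambda_j/\lambda_j-1|\le L^C\rho_j\qquad(1\le j\le s).
\]
On the same event $\Dev(\hat\theta)\le L^C$, while every candidate with fewer than $s$ lines has deviance at least $1/\varepsilon$.

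(ii) We have
\[
d_p\le\varepsilon+e^{-L},\qquad d_{LR}\le\varepsilon+e^{-L},\qquad d_\theta\le\varepsilon/\Delta+e^{-L}.
\]
\end{theorem}

\begin{cor}\label{C1}
Fix the beam and $t$, and let $n\to\infty$, with any $k=k_n\ge2s$. Then $\hat\theta\to\theta$ almost surely, and $d_\theta+d_{LR}=O(n^{-1/2}(\log n)^C)$ uniformly in $k$.
\end{cor}

For $s=1$ and fixed $k$, this contains Theorem 1 of Anevski \textit{et al.} (2016) and adds a rate. (Their statement averages the information over the layers. The sum is the correct normalisation, and it is the one used in their explicit formula for the variance of $\hat p$.)

For a detector of bounded size the condition on $\rho$ cannot be weakened.

\begin{theorem}\label{T2}
Consider any sequence of beams, exposures and detectors in which $k$ is bounded and all $p_j$ stay in a compact subset of $(0,1)$. The following are equivalent:

(a) $d_p\to0$;

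(b) $\rho\to0$;

(c) $\displaystyle \sqrt N\,\min_j\Big\{q_j\Delta_j\prod_{l\ne j}(p_j-p_l)^2\Big\}\to\infty$.
\end{theorem}

For example, take $s$ lines of comparable intensities whose mutual distances are all of order $\Delta$. Then $\hat p$ is asymptotically normal, in the sense of (a), if and only if $N\Delta^{4s-2}\to\infty$.

\subsection{Estimation of the wavelengths}

The wavelength $\mu_j$ satisfies $p_j=1-e^{-\chi\mu_j}$, where $\chi$ is a constant of the coating, see Anevski \textit{et al.} (2016). We treat $\chi$ as known and put $\hat\mu_j=-\chi^{-1}\log(1-\hat p_j)$.

\begin{cor}\label{C2}
The bound on $d_p$ in Theorem \ref{T1} also holds with $\hat p-p$ replaced by $\hat\mu-\mu$ and $G_{p_j}$ replaced by $G_{p_j}/(\chi y_j)$.
\end{cor}

The bound on $d_{LR}$ gives a joint confidence region for all wavelengths and intensities that needs no estimate of $J$. The set of $\theta'$ for which $2\ell(\hat\theta)-2\ell(\theta')$ is at most the $(1-\alpha)$-quantile of $\chi^2_{2s}$ has coverage within $\varepsilon+e^{-L}$ of $1-\alpha$.

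\section{The number of lines and the number of layers}

To apply Theorem \ref{T1} with large $s$ we need the size of $\sigma_j$. Put
\[
R=\sqrt{y_s},\qquad\tau(y)=\frac{R+y}{R-y},\qquad\tau_l=\tau(y_l),\qquad k^*=2\sum_{l=1}^s\tau_l .
\]
For $\gamma\ge0$ let $u(y)=\tau(y)/\big(1+\sqrt{1+\gamma\tau(y)^2}\big)$, and define
\begin{equation}\label{green}
g_\gamma(y,y')=\log\frac{u(y)+u(y')}{|u(y)-u(y')|},\qquad
g_\gamma(y,\infty)=\log\frac{1+\gamma u(0)u(y)}{1-\gamma u(0)u(y)} .
\end{equation}
If $k+1\ge k^*$, take $\gamma=0$. Otherwise let $\gamma>0$ solve
\begin{equation}\label{edge}
k+1=2\sum_{l=1}^s\tau_l\sqrt{\frac{1+\gamma}{1+\gamma\tau_l^2}} .
\end{equation}
The solution is unique, because the right side decreases strictly from $k^*$ to $2s$. Finally, put
\[
\Psi_j=2\sum_{l\ne j}g_\gamma(y_j,y_l)-k\,g_\gamma(y_j,\infty).
\]

\begin{theorem}\label{T3}
Let $M$ be the largest of $s$, $1/q_s$ and the numbers $1/(p_j(1-p_j))$. There is an absolute constant $C$ such that the following hold for all $k\ge2s$.

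(i) $M^{-C}e^{\Psi_j}\le q_j\sqrt N\,\sigma_j\le M^Ce^{\Psi_j}$ for every $j$.

(ii) If $s\ge2$, there is a beam with $s-1$ lines, all in $(p_s,p_1)$, under which the law of the data is within $M^C/\max_j\sigma_j$ of the true law in total variation.
\end{theorem}

Now spread the lines over a fixed band. Let $Y:[0,1]\to(0,1)$ be continuously differentiable with $Y'>0$, fix $a\ge1$, and assume
\begin{equation}\label{regular}
y_j=Y(j/s),\qquad q_j\ge s^{-a}\qquad(1\le j\le s).
\end{equation}
Lines of equal intensity at equally spaced wavelengths are an example. Put
\[
\kappa^*=2\int_0^1\tau(Y(x))\,dx .
\]
For $2<\kappa\le\kappa^*$ define $\gamma=\gamma(\kappa)\ge0$ and $\Psi(\kappa)$ by
\begin{align}
\kappa&=2\int_0^1\tau(Y(x))\sqrt{\frac{1+\gamma}{1+\gamma\tau(Y(x))^2}}\,dx,\label{edge2}\\
\Psi(\kappa)&=\max_{Y(0)\le y\le Y(1)}\Big\{2\int_0^1g_\gamma(y,Y(x))\,dx-\kappa\,g_\gamma(y,\infty)\Big\}.\label{Psi}
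\end{align}

\begin{theorem}\label{T4}
Assume (\ref{regular}) and let $s\to\infty$. Suppose either that $k=\kappa s+O(1)$ with a fixed $\kappa\in(2,\kappa^*)$, or that $k\ge\kappa^*s$ is arbitrary, in which case put $\kappa=\kappa^*$. There is a constant $B$ such that:

(a) If $\log N\ge2\Psi(\kappa)s+B\log s$, then $d_\theta\to0$ and $d_{LR}\to0$. Moreover $\max_j|\hat p_j-p_j|/\Delta_j$ and $\max_j|\hat\lambda_j/\lambda_j-1|$ tend to $0$ in probability, and $s$ itself can be recovered from the data with probability tending to $1$.

(b) If $\log N\le2\Psi(\kappa)s-B\log s$, then $d_p\to1$. Moreover there are beams with $s-1$ lines whose data laws approach the true ones in total variation.

The function $\Psi$ is positive and strictly decreasing on $(2,\kappa^*]$.
\end{theorem}

For the smallest detector, $k=2s$, statements (a) and (b) hold with
\[
\Psi(2)=\max_{Y(0)\le y\le Y(1)}2\int_0^1\log\frac{R+Y(x)}{|y-Y(x)|}\,dx .
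\]

\section{Conclusions}

With $N$ neutrons, likelihood inference is valid for up to
\[
\frac{\log N}{2\Psi(\kappa)}+O(\log\log N)
\]
regularly spread lines. The failure beyond this point is not specific to the mle, since the data then do not even determine the number of lines. Extra layers increase the leading constant until there are $\kappa^*$ layers per line, and leave it unchanged afterwards.

Some limitations remain. We have not computed the exponent $C$, so the bounds describe orders of magnitude and are not numerical guarantees. We do not claim that the logarithmic factor in Corollary \ref{C1}, or the factor $1/\Delta$ in the bound on $d_\theta$, is optimal. Theorem \ref{T2} covers arbitrary clusters of lines only for bounded $k$. Scattering, background counts and uncertainty in $\chi$ are not modelled.

\section{Appendix}

\subsection{Polynomials and standard errors}

We use the coordinates $(w,y)$ and write $h=(\delta w,\delta y)\in\mathbb C^{2s}$ for an increment. Fix $K$ with $2s\le K\le k$. In this subsection only the first $K$ layers are used, and $\sigma_j,\rho_j,\rho$ refer to this shorter detector. Put $\sigma=\max_j\sigma_j\le\rho$ and $D=K/\sqrt{y_1}$. We write $a\lesssim b$ for $|a|\le(KL)^Cb$, where the absolute constant $C$ may change from line to line. Note that $L\ge4$.

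For $v\in\mathbb C^K$ and $P(z)=\sum_{i<K}a_iz^i$ put
\[
|v|^2=\sum_{i<K}\frac{|v_i|^2}{m_i},\qquad\|P\|^2=\sum_{i<K}|a_i|^2m_i,\qquad v(P)=\sum_{i<K}a_iv_i .
\]
These two norms are dual. We have $m(P)=\sum_lw_lP(y_l)$, so the derivative $V$ of the mean vector is given by
\[
(Vh)(P)=\sum_l\big(\delta w_lP(y_l)+w_l\,\delta y_lP'(y_l)\big).
\]
The information quadratic form is $|Vh|^2$. Under the corresponding normal law, a real linear form $f$ therefore has standard deviation
\begin{equation}\label{dual}
\sup_h\frac{|f(h)|}{|Vh|}=\min\{\|P\|:(Vh)(P)=f(h)\text{ for all }h\}.
\end{equation}

Let $\omega(z)=\prod_l(z-y_l)$ and $\omega_j=\omega/(z-y_j)$. By (\ref{dual}), $w_j\sigma_j=\|P_j\|$, where $P_j$ has the least norm among the polynomials of degree less than $K$ that are divisible by $(z-y_j)\omega_j^2$ and have derivative $1$ at $y_j$. Write
\[
S_j=P_j/(z-y_j)=\omega_j^2Q_j .
\]
Then $S_j(y_j)=1$ and
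\begin{equation}\label{coord}
(Vh)(P_j)=w_j\delta y_j,\qquad(Vh)(S_j)=\delta w_j+w_j\delta y_jS_j'(y_j).
\end{equation}
Increments will be measured in the norm
\[
[h]=\max_j\max\Big\{\frac{|\delta y_j|}{\sigma_j},\frac{|\delta w_j|}{w_j\rho_j}\Big\}.
\]

\begin{lem}\label{Ldiv}
If $\deg P<K$ and $P(\beta)=0$, where $\beta\in\mathbb C$, then
\[
\Big\|\frac P{z-\beta}\Big\|\le\frac{K\|P\|}{\max(|\beta|,\sqrt{y_1})}\le D\|P\| .
\]
If $\deg S\le K-2$, then $\|(z-y_j)S\|\le2\|S\|$.
\end{lem}

\pf{Proof} The coefficients of the quotient are
\[
b_i=\sum_{l>i}a_l\beta^{l-i-1}=-\sum_{l\le i}a_l\beta^{l-i-1},
\]
where the second form requires $\beta\ne0$. If $|\beta|\le\sqrt{y_1}$, the first form and $m_l\ge y_1^{l-i}m_i$ give $|b_i|\sqrt{m_i}\le y_1^{-1/2}\sum_l|a_l|\sqrt{m_l}$.

Otherwise put $e_l=|\beta|^l/\sqrt{m_l}$. The sequence $m_l$ is log-convex by the Cauchy--Schwarz inequality, so $e_l$ is unimodal. For each $i$, either $e_l\le e_i$ for all $l>i$, or $e_l\le e_i$ for all $l\le i$. The corresponding form of $b_i$ gives $|b_i|\sqrt{m_i}\le|\beta|^{-1}\sum_l|a_l|\sqrt{m_l}$.

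In both cases the last sum is at most $\sqrt K\|P\|$. Squaring and summing over $i$ proves the first claim. The second holds because $m_i$ is decreasing. \eop

\begin{lem}\label{Lext}
Let $\mathcal D_j$ be the disc $|z-y_j|\le\Delta_j/(6D^2)$.

(a) $S_j'(y_j)\lesssim1/\Delta_j$. On $\mathcal D_j$ we have $|S_j-1|\le1/2$ and
\[
S_j(z)-1\lesssim\frac{|z-y_j|}{\Delta_j},\qquad
S_j(z)-1-S_j'(y_j)(z-y_j)\lesssim\frac{|z-y_j|^2}{\Delta_j^2}.
\]

(b) If $\omega_j^2$ divides $S$ and $\deg S\le K-2$, then $S(z)\lesssim\|S\|/(w_j\sigma_j)$ on $\mathcal D_j$. At $z=y_j$ this also holds when $\deg S=K-1$.

(c) $[h]\lesssim|Vh|$, and $(Vh)_i\lesssim\rho\,m_i|Vh|$ for $i<K$.
\end{lem}

\pf{Proof} (a) If $\beta$ is a root of $Q_j$, then $P_j(z)(y_j-\beta)/(z-\beta)$ satisfies the constraints that define $P_j$. Minimality and Lemma \ref{Ldiv} give $D|y_j-\beta|\ge1$. Hence all roots of $S_j$ are at distance at least $\Delta_j/D$ from $y_j$. Factorising $S_j$, we get $|S_j-1|\le e^{K/(6D)}-1\le1/2$ on $\mathcal D_j$. The other bounds follow from Cauchy's estimate and Schwarz's lemma.

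(b) Minimality gives $|S(y_j)|w_j\sigma_j\le\|(z-y_j)S\|\le2\|S\|$. Write
\[
S=S(y_j)S_j+(z-y_j)\tilde S .
\]
Then $\tilde S$ belongs to the same space of polynomials as $S$, and $\|\tilde S\|\le D(1+2D)\|S\|\le3D^2\|S\|$. The norm $A(z)$ of evaluation at $z\in\mathcal D_j$ on this space therefore satisfies $A(z)\le3/(w_j\sigma_j)+A(z)/2$. This proves the first claim.

If $\deg S=K-1$ and $S(y_j)\neq0$, then $S/\omega_j^2$ has a root $\beta\ne y_j$. The polynomial $S(z)(y_j-\beta)/(z-\beta)$ has degree $K-2$, the same value at $y_j$, and norm at most $2D\|S\|$. Apply the first claim to it.

(c) The first bound follows from (\ref{coord}), part (a) and $\|S_j\|\le Dw_j\sigma_j$. The second follows from
\[
|(Vh)_i|\le m_i\max_j\big(|\delta w_j|/w_j+i|\delta y_j|/y_j\big).
\]
\eop

The next lemma localises every candidate that fits the means well. Applying Rouch\'e's theorem to Prony's polynomial is a known device, see Katz \textit{et al.} (2023). Here we test against $P_j$, which gives a linear inequality with no loss exponential in $s$.

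\begin{lem}\label{Lprony}
Let $m_i'=\sum_{l=1}^sw_l'(y_l')^i$ with arbitrary real $w_l',y_l'$. Put $\eta=|m'-m|$ and suppose that $2sD\sigma\eta\le1$. Then
\begin{equation}\label{res}
c_j:=\frac{\prod_l(y_j-y_l')}{\omega_j(y_j)}\qquad\text{satisfies}\qquad|c_j|\le2\eta\sigma_j ,
\end{equation}
and $m'$ has no representation with fewer than $s$ lines. If also $12s\eta\rho\le1$, then after relabelling $|y_j'-y_j|\le4\eta\sigma_j$ for all $j$.
\end{lem}

\pf{Proof} Put $\tilde\omega=\prod_l(z-y_l')$, so that $\tilde\omega/\omega=1+\sum_lc_l/(z-y_l)$. Consider the polynomial
\[
P=P_j\frac{\tilde\omega}\omega=P_j+\sum_lc_l\frac{P_j}{z-y_l}.
\]
It has degree less than $K$ and vanishes at every $y_l'$. It equals $c_j$ at $y_j$ and $0$ at the other $y_l$. Hence $(m-m')(P)=w_jc_j$, and Lemma \ref{Ldiv} gives
\[
|c_j|\le\eta\sigma_j\Big(1+D\sum_l|c_l|\Big).
\]
Summing over $j$ yields $D\sum_l|c_l|\le1$, and (\ref{res}) follows.

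If fewer lines sufficed, we could give one node zero weight and move it arbitrarily far away. This contradicts (\ref{res}), because $\sum_lc_l=\sum_l(y_l-y_l')$.

For the last claim we may assume $\eta>0$. The circles $|z-y_j|=4\eta\sigma_j\le\Delta_j/3$ bound disjoint discs. On each circle $|\tilde\omega/\omega-1|\le1/2+3s\eta\rho<1$. By Rouch\'e's theorem each disc contains exactly one root of $\tilde\omega$. \eop

\subsection{Removing the deep layers and straightening the model}

From now until the end of the proof of Theorem \ref{T1}, $K$ is the number of layers with $m_i\ge1$. Since $m_0\le N$ and $m_{i+1}\le e^{-1/L}m_i$,
\begin{equation}\label{tail}
K\le1+L^2,\qquad m_i\le e^{-(i-K)/L}\quad(K\le i<k).
\end{equation}
Thus $\lesssim$ now hides only a power of $L$. By the hypothesis of Theorem \ref{T1} we may assume that $\rho$ is smaller than any prescribed negative power of $L$. Let $J_i$ be the information in the first $i$ layers.

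\begin{lem}\label{Ltrunc}
Let $\rho$ refer to all $k$ layers. If $\rho\le L^{-C}$ with $C$ large enough, then $K\ge2s$ and $(1-L^{C}\rho^2)J_k\preceq J_K\preceq J_k$.
\end{lem}

\pf{Proof} Write $\rho_{(i)}$ for the value of $\rho$ computed from $J_i$. Suppose that $K\le i<k$ and that $J_{i+1}$ is invertible. Lemma \ref{Lext}(c), applied to the last of $i+1$ layers, gives
\[
J_i\succeq(1-a_i\rho_{(i+1)}^2)J_{i+1},\qquad a_i=((i+1)L)^{C_0}m_i,
\]
with $C_0$ absolute. If the factor is positive, then $J_i$ is invertible and $\rho_{(i)}^{-2}\ge\rho_{(i+1)}^{-2}-a_i$.

By (\ref{tail}), $\bar a=\sum_{K\le i<k}a_i$ is at most a power of $L$. We may therefore assume $4\bar a\rho^2\le1$. Downward induction from $i=k$ gives $\rho_{(i)}^2\le2\rho^2$ for $K\le i\le k$, and all the factors are at least $1/2$. Their product is at least $1-2\bar a\rho^2$. In particular $J_K$ is invertible, so $K\ge2s$. \eop

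It follows that $s\lesssim1$, and that the standard errors for $K$ and for $k$ layers agree within a factor $2$. By Pinsker's inequality, the total variation distance between $\mathcal N(0,J_K^{-1})$ and $\mathcal N(0,J_k^{-1})$ is $\lesssim\rho^2$. We can therefore use the $K$-layer quantities in what follows.

Let $m(h)\in\mathbb C^K$ be the mean vector at $(w,y)+h$. Let $T$ be the range of $V$, and let $\Pi$ be the orthogonal projection onto $T$ for the norm $|\cdot|$.

\begin{lem}\label{Lchart}
Fix $A\ge1$, let all exponents depend on $A$, and suppose $\rho\le L^{-C}$ with $C$ large enough. On the ball $\mathcal B=\{v\in T:|v|<L^A\}$ there is a holomorphic map $h(v)$, real for real $v$, such that
\[
[h(v)-V^{-1}v]\lesssim\rho,\qquad|m(h(v))-m-v|\lesssim\rho .
\]
Every candidate with $|m'-m|<L^A$ equals $(w,y)+h(v)$ for $v=\Pi(m'-m)$.
\end{lem}

\pf{Proof} \textit{Step 1: the remainder.} Let $h$ be complex with $[h]\lesssim1$, and write $(w',y')=(w,y)+h$. Then $y_l'\in\mathcal D_l$ and $|w_l'|\le2w_l$. For $l\ne j$, the polynomial $S_j(z)(z-y_j)^2/(z-y_l)^2=\omega_l^2Q_j$ has degree at most $K-2$ and norm $\lesssim w_j\sigma_j$. Applying Lemma \ref{Lext}(b) to it on $\mathcal D_l$, we obtain
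\begin{equation}\label{cross}
w_lS_j(y_l')\lesssim\frac{\sigma_l\,w_j\sigma_j}{|y_l-y_j|^2}\le\frac{\rho\,w_j\sigma_j}{|y_l-y_j|}.
\end{equation}
This estimate uses only the bound on $\delta y$.

The remainder $e=m(h)-m-Vh$ satisfies
\begin{align*}
e(P_j)&=\delta y_j\big(w_j'S_j(y_j')-w_j\big)+\sum_{l\ne j}w_l'(y_l'-y_j)S_j(y_l'),\\
e(S_j)&=\delta w_j\big(S_j(y_j')-1\big)+w_j\big(S_j(y_j')-1-S_j'(y_j)\delta y_j\big)+\sum_{l\ne j}w_l'S_j(y_l').
\end{align*}
By Lemma \ref{Lext}(a) and (\ref{cross}),
\begin{equation}\label{rem}
e(P_j)\lesssim\rho\,w_j\sigma_j,\qquad e(S_j)\lesssim\rho\,w_j\rho_j .
\end{equation}

The polynomials that annihilate $T$ are the multiples of $\omega^2$. For such a $P$, Lemma \ref{Lext}(b) applied to $P/(z-y_l)^2$ gives $w_lP(y_l')\lesssim\sigma_l\|P\|$. Hence $e(P)=\sum_lw_l'P(y_l')\lesssim\rho\|P\|$. By duality,
\begin{equation}\label{normal}
|e-\Pi e|\lesssim\rho .
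\end{equation}
Consequently (\ref{rem}) holds for $\Pi e$ as well. Put $\Phi(h)=V^{-1}\Pi(m(h)-m)$, so that $V(\Phi(h)-h)=\Pi e$. Then (\ref{coord}) gives
\begin{equation}\label{near}
[\Phi(h)-h]\lesssim\rho .
\end{equation}

\textit{Step 2: localisation.} Take a candidate with $|m'-m|<L^A$. Lemma \ref{Lprony} gives $|\delta y_j|\le4L^A\sigma_j$, so (\ref{cross}) applies. Put $\delta_*=\max_l|\delta w_l|/w_l$. From
\[
(m'-m)(S_j)=\delta w_jS_j(y_j')+w_j\big(S_j(y_j')-1\big)+\sum_{l\ne j}w_l'S_j(y_l')
\]
and $|S_j(y_j')|\ge1/2$ we get $\delta w_j/w_j\lesssim\rho_j(1+\rho\delta_*)$. Maximising over $j$ shows that $\delta_*\le1$. Therefore $[h]\le L^{A'}$, where $A'$ depends only on $A$.

\textit{Step 3: inversion.} By Lemma \ref{Lext}(c) we can choose a fixed power $H\ge L^{A'}$ of $L$ such that $[V^{-1}v]\le H/2$ on $\mathcal B$. Apply (\ref{near}) on $[h]\le2H$. By Cauchy's estimate, $\Phi-\mathrm{id}$ has Lipschitz constant at most $1/2$ on $[h]\le H$. For $v\in\mathcal B$, the map
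\[
h\mapsto V^{-1}v-(\Phi(h)-h)
\]
is then a contraction of this polydisc into itself. Its unique fixed point $h(v)$ is a uniform limit of holomorphic iterates, which are real for real $v$. Since $\Pi(m(h(v))-m)=v$, the two estimates follow from (\ref{near}) and (\ref{normal}). The last claim follows from Step 2 and the uniqueness of the fixed point. \eop

\subsection{Proofs of the results in Section 3}

\pf{Proof of Theorem \ref{T1}} \textit{Step 1: a good event.} Put
\[
\xi=(X_i-m_i)_{i<K},\qquad X_*=\sum_{K\le i<k}(1+i)X_i .
\]
For $i<K$, Bernstein's inequality gives $\PP(|\xi_i|>4L\sqrt{m_i})\le2e^{-5L}$. For $\alpha=1/(2L(K+1))$, (\ref{tail}) gives
\[
\log\mathbb Ee^{\alpha X_*}\le\sum_{K\le i<k}m_ie^{\alpha(1+i)}\lesssim1 .
\]
Hence there is an event $\mathcal E$ of probability at least $1-e^{-L}$ on which $|\xi|\lesssim1$ and $X_*\lesssim1$.

We use the inequalities
\[
(\sqrt x-\sqrt m)^2\le x\log(x/m)-x+m\le(x-m)^2/m .
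\]
Since $m_0\ge1$, we have $\log(1/m_i)\le iL$. Thus, on $\mathcal E$,
\[
\Dev(\theta)\le|\xi|^2+X_*^2+LX_*+\sum_{K\le i<k}m_i\lesssim1 .
\]
For any candidate $\theta'$, put $\delta^2=\sum_{i<K}(\sqrt{m_i'}-\sqrt{m_i})^2$. Then
\begin{equation}\label{hell}
\delta\le\sqrt{\Dev(\theta')}+\sqrt{\Dev(\theta)},\qquad
|m'-m|\le2\delta+\frac{\delta^2}{\min_{i<K}\sqrt{m_i}} .
\end{equation}
In particular $|m'-m|\le1+4\Dev(\theta')+4\Dev(\theta)$.

By Lemma \ref{Lprony}, a candidate with fewer than $s$ lines has $|m'-m|>1/(2sD\rho)$. Together with $\Dev(\hat\theta)\le\Dev(\theta)$, this proves the claims about the deviance. We can also fix an absolute $A$ such that, on $\mathcal E$, we have $|\xi|\le L^A/4$ and every maximiser satisfies $|m'-m|\le L^A/4$. Apply Lemma \ref{Lchart} with this $A$.

\textit{Step 2: the likelihood.} Work on $\mathcal E$. For complex $v\in\mathcal B$ and every $i<k$, let $m_i(1+x_i)$ be the $i$th mean at $(w,y)+h(v)$. The number $1+x_i$ is a convex combination of the numbers $(1+\delta w_j/w_j)(1+\delta y_j/y_j)^i$, and $[h(v)]\lesssim1$. Therefore
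\[
|x_i|\le e^{\delta_0(1+i)}-1\qquad\text{with }\delta_0\lesssim\rho .
\]
If $i<K$ or $X_i>0$, then $i\lesssim1$ and so $x_i\lesssim\rho$. Hence the log-likelihood ratio
\[
\mathcal L(v)=\sum_{i<k}\big(X_i\log(1+x_i)-m_ix_i\big)
\]
is holomorphic on $\mathcal B$.

By (\ref{tail}) and $X_*\lesssim1$, the terms with $i\ge K$ contribute $\lesssim\rho$. A term with $i<K$ equals
\[
\xi_ix_i-\tfrac12m_ix_i^2+O\big(|\xi_i||x_i|^2+m_i|x_i|^3\big).
\]
These errors sum to $\lesssim\rho$, because $\sum_{i<K}m_i|x_i|^2=|m(h(v))-m|^2\lesssim1$. Write $\langle v,v'\rangle=\sum_{i<K}v_iv_i'/m_i$. Lemma \ref{Lchart} now gives
\[
\mathcal L(v)=\langle\Pi\xi,v\rangle-\tfrac12\langle v,v\rangle+\mathcal R(v),
\]
where $\mathcal R$ is holomorphic and $\mathcal R\lesssim\rho$ on $\mathcal B$.

By Cauchy's estimates, the first and second derivatives of $\mathcal R$ are $\lesssim\rho$ on $|v|\le L^A/2$. Thus $\mathcal L$ is strictly concave on the real part of this ball. Each point of that real ball is a beam with $s$ distinct lines, and every maximiser lies in its interior. So the maximiser is unique, and its coordinate $\hat v$ satisfies $\hat v=\Pi\xi+\nabla\mathcal R(\hat v)$. With $\bar h=V^{-1}\Pi\xi$ we conclude that
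\begin{equation}\label{exp}
[h(\hat v)-\bar h]\lesssim\rho,\qquad2\ell(\hat\theta)-2\ell(\theta)-|\Pi\xi|^2\lesssim\rho .
\end{equation}
We also have $[\bar h]\lesssim1$ and $\hat\lambda_j/\lambda_j=(1+\delta w_j/w_j)/(1-\delta y_j/p_j)$. It follows that
\begin{equation}\label{lin}
\hat p_j-p_j+\bar h_{y_j}\lesssim\rho\sigma_j,\qquad
\frac{\hat\lambda_j}{\lambda_j}-1-\Big(\frac{\bar h_{w_j}}{w_j}+\frac{\bar h_{y_j}}{p_j}\Big)\lesssim\rho\rho_j .
\end{equation}
This completes the proof of (i).

\textit{Step 3: normal approximation.} We use the following theorem of Bentkus (2005). If $Z_1,\dots,Z_r$ are independent centred vectors in $\mathbb R^d$ whose sum has identity covariance, then the law of the sum differs from the standard normal law by at most $Cd^{1/4}\sum_i\mathbb E\|Z_i\|_2^3$ on every convex set.

In a real orthonormal basis of $T$, the vector $\Pi\xi$ has the form $\sum_{i<K}\xi_ie_i$ and has identity covariance. Here $\sum_im_i\|e_i\|_2^2=2s$, and by Lemma \ref{Lext}(c)
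\[
\|e_i\|_2=\max\{|v_i|/m_i:v\in T,\ |v|=1\}\lesssim\rho .
\]
Split each $\xi_i$ into many independent, identically distributed centred Poisson parts. As their number grows, their third absolute moments sum to $m_i$ in the limit. Hence $\Pi\xi$ is standard normal on convex sets up to an error $C(2s)^{1/4}\sum_im_i\|e_i\|_2^3\lesssim\rho$. Since the $\chi^2_{2s}$ density is at most $1/2$, (\ref{exp}) gives the bound on $d_{LR}$.

The linear terms in (\ref{lin}) have the covariance given by $J_K^{-1}$. The first has standard deviation $\sigma_j$. By (\ref{dual}), the second has standard deviation $\|S\|/w_j$ for some multiple $S$ of $\omega_j^2$ with $S(y_j)=1$. By Lemma \ref{Lext}(b) this is at least $L^{-C}\sigma_j$. Measured in standard deviations, the errors in (\ref{lin}) are thus $\lesssim\rho$ and $\lesssim\rho/\Delta$, respectively.

Moving one face of a rectangle by $x$ standard deviations changes its normal probability by at most $x$, and there are at most $4s\lesssim1$ faces. Enlarging and shrinking the rectangle, and adding $\PP(\mathcal E^c)$, proves the bounds on $d_p$ and $d_\theta$. \eop

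\pf{Proof of Corollaries \ref{C1} and \ref{C2}} The standard errors do not increase with $k$. For a fixed beam we therefore have $\rho=O(n^{-1/2})$ uniformly in $k\ge2s$. Take $L=2\log n$ in Theorem \ref{T1}. Part (ii) gives the rate in Corollary \ref{C1}, and part (i) with the Borel--Cantelli lemma gives strong consistency.

On $\mathcal E$, Taylor's formula and (\ref{lin}) give $\chi y_j(\hat\mu_j-\mu_j)+\bar h_{y_j}\lesssim\rho\sigma_j$. Step 3 above then proves Corollary \ref{C2}. \eop

\pf{Proof of Theorem \ref{T2}} Use Section 6.1 with $K=k$. Constants may now depend on the bound for $k$ and on the compact set. We have $m_i\asymp N$ and $w_j\asymp Nq_j$.

The trial polynomial $(z-y_j)\omega_j^2/\omega_j(y_j)^2$ shows that $\|P_j\|\le C\sqrt N\,\omega_j(y_j)^{-2}$. Conversely, Lemma \ref{Ldiv} gives
\[
\omega_j(y_j)^{-2}=|Q_j(y_j)|\le C\|Q_j\|/\sqrt N\le CD^{2s-1}\|P_j\|/\sqrt N .
\]
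Hence
\begin{equation}\label{bounded}
\sigma_j\asymp\big(q_j\sqrt N\,\omega_j(y_j)^2\big)^{-1},
\end{equation}
so (b) and (c) are equivalent. Theorem \ref{T1} with $L=\log(1/\rho)$ shows that (b) implies (a).

Suppose that (a) holds and (b) fails. Pass to a subsequence on which $s$ and $k$ are constant, one $\rho_{l_0}$ stays bounded away from zero, and the correlation matrix of $G_p$ converges. Since $\hat p\in[0,1]^s$, (a) forces $\sigma\to0$. Thus $s\ge2$, and $N\to\infty$ by (\ref{bounded}). By (a), the variables $(\hat y_l-y_l)/\sigma_l$ converge jointly in law to a centred Gaussian vector $(Z_l)$ with unit variances.

Passing to a further subsequence, let a fixed $j$ be a nearest neighbour of line $l_0$, and let
\[
\sigma_l/(y_l-y_j)\to a_l\in[-\infty,\infty]\qquad(l\ne j).
\]
Then $a_{l_0}\ne0$. The number $c_j$ in (\ref{res}), computed at the mle, satisfies
\[
\frac{|c_j|}{\sigma_j}=\frac{|\hat y_j-y_j|}{\sigma_j}\prod_{l\ne j}\Big|1+\frac{\hat y_l-y_l}{y_l-y_j}\Big| .
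\]

All $m_i$ tend to infinity, so $|\xi|^2$ converges in law to $\chi^2_k$. Since $\Dev(\hat\theta)\le\Dev(\theta)\le|\xi|^2$, (\ref{hell}) gives $|\hat m-m|\le4|\xi|+o_P(1)$. As $\sigma\to0$, (\ref{res}) applies with probability tending to one. Therefore, for every $x>0$,
\begin{equation}\label{light}
\limsup\PP(|c_j|/\sigma_j>x)\le\PP(\chi^2_k\ge x^2/64).
\end{equation}

If some $a_l$ is infinite, then $|c_j|/\sigma_j\to\infty$ in probability, contradicting (\ref{light}). Otherwise $|c_j|/\sigma_j$ converges in law to $|Z_j\prod_{l\ne j}(1+a_lZ_l)|$, which has at least two nonconstant factors. Write $Z_l=f_l^TZ$, with unit vectors $f_l$ and $Z$ standard normal, and choose a vector $f$ that is orthogonal to none of the $f_l$. For large $r$, the product exceeds a positive multiple of $r^2$ on the event $\|Z-rf\|_2\le1$. This event has probability at least $e^{-Cr^2}$. The limit therefore exceeds $x$ with probability at least $e^{-C'x}$ for large $x$, which again contradicts (\ref{light}). \eop

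\subsection{Proofs of the results in Section 4}

The tools here are classical: Green functions, balayage and the discretisation of potentials (Saff \& Totik, 1997), and Gauss quadrature with a rational weight (Gonchar \& L\'opez, 1978). Equilibrium problems of a similar kind, for polynomials of limited degree, appear in Prokhorov \textit{et al.} (2009).

\pf{Proof of Theorem \ref{T3}} Use the notation of Section 6.1 with $K=k$. In this proof $\lesssim$ hides only an absolute power of $M$. Let $\|P\|_R$ be the $L^2$ norm on the circle $|z|=R$ for normalised arc length. Since $w_sy_s^i\le m_i\le Ny_s^i$,
\begin{equation}\label{circle}
M^{-1}\sqrt N\,\|P\|_R\le\|P\|\le\sqrt N\,\|P\|_R .
\end{equation}
The numbers $1/R$, $1/(R-y_s)$, $\tau_s$ and $k^*$ are all $\lesssim1$. The right side of (\ref{edge}) is at most $2s\sqrt{1+1/\gamma}$, and $k+1\ge2s+1$. Hence $\gamma\le s$.

\textit{Step 1: Green functions.} Suppose $\gamma>0$ and put $c=\gamma^{-1/2}$. The map $\tau$ sends the circle to the imaginary axis. Let $\Gamma$ be the arc on which $\tau=ix$ with $|x|\le c$, and let $\Omega$ be its complement in the Riemann sphere. The function
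\[
\psi=\frac{c}{\tau+\sqrt{\tau^2+c^2}},
\]
with the root asymptotic to $\tau$ at infinity, maps $\Omega$ conformally onto the unit disc. So the Green function of $\Omega$ with a real or infinite pole $a$ is
\[
g(z,a)=\log\Big|\frac{1-\psi(z)\psi(a)}{\psi(z)-\psi(a)}\Big| .
\]
For $0\le y<R$ we have $\psi(y)=(1-\sqrt\gamma\,u(y))/(1+\sqrt\gamma\,u(y))$, and $\psi(\infty)=-\psi(0)$. Thus $g$ agrees with (\ref{green}).

Put $E_b(x)=b\sqrt{c^2+b^2}/(x^2+b^2)$, and let $b=|\tau(a)|$, so that $b=1$ for $a=\infty$. Transporting the Poisson kernel by $\psi$ shows that the harmonic measure of $\Gamma$ seen from $a$, both sides together, is
\[
d\mathrm{hm}_a=\frac{E_b(x)\,dx}{\pi\sqrt{c^2-x^2}}\qquad(|x|<c).
\]
Differentiating $g$ along the rest of the circle gives
\[
\frac{\partial g(z,a)}{\partial x}=\frac{E_b(x)}{\sqrt{x^2-c^2}}\qquad(\tau(z)=ix,\ x>c).
\]

If $\gamma=0$, let $\Gamma$ be the whole circle. Let $g(z,y_l)$ be the Green function of the disc, extended by zero, and let $g(z,\infty)=\log^+(|z|/R)$. Again $g$ agrees with (\ref{green}).

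\textit{Step 2: a potential.} Put $k'=\min(k+1,\lceil k^*\rceil)>2s$ and
\[
U(z)=k'g(z,\infty)-2\sum_lg(z,y_l),\qquad\nu=k'\,\mathrm{hm}_\infty-2\sum_l\mathrm{hm}_{y_l}.
\]
The representation of Green functions by harmonic measures gives, for a constant $a_0$,
\begin{equation}\label{pot}
U(z)=a_0+2\log|\omega(z)|+\int\log|z-\zeta|\,d\nu(\zeta).
\end{equation}
The total mass of $\nu$ is $k'-2s$. We claim that $U\le0$ on the circle, and that $\nu$ has density between $0$ and $k^*+1$ with respect to normalised arc length.

For $\gamma=0$ this holds because $U=0$ on the circle and the Poisson kernel at $y_l$ is at most $\tau_l$. For $\gamma>0$ we have $k'=k+1$, and (\ref{edge}) gives
\[
W(x):=k'E_1(x)-2\sum_lE_{\tau_l}(x)
=2\sum_l\frac{\tau_l}{\sqrt{c^2+\tau_l^2}}\,\frac{(\tau_l^2-1)(c^2-x^2)}{(x^2+1)(x^2+\tau_l^2)} .
\]
On $\Gamma$, the density of $\nu$ in the variable $x$ is $W(x)/(\pi\sqrt{c^2-x^2})$. It lies between $0$ and $k^*/(\pi(1+x^2))$, and $dx/(\pi(1+x^2))$ is normalised arc length. The function $U$ is even in $x$ and vanishes on $\Gamma$. It decreases for $x>c$, since $W<0$ there. This proves the claim.

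\textit{Step 3: the upper bound in (i).} Cut the circle into $k'-2s$ arcs of $\nu$-mass one. Choose a point in each arc except one, and let $Q$ be the monic polynomial with these roots. For any real $f$ on the circle, the sum of $f$ over the roots differs from $\int f\,d\nu$ by at most $\sup|f|$ plus the total variation of $f$.

For $|z|=R$, take $f(\zeta)=\log\max(|z-\zeta|,R/k^*)$. Its supremum norm and variation are $O(\log M)$. By the density bound, the truncation changes the integral by $O(1)$. Hence
\[
\log|Q(z)|\le\int\log|z-\zeta|\,d\nu(\zeta)+O(\log M)\qquad(|z|=R).
\]
At $z=y_j$ no truncation is needed, and $\log|Q(y_j)|$ equals the integral up to $O(\log M)$.

The polynomial $P=e^{a_0}(z-y_j)\omega_j^2Q$ has degree $k'-2<k$. By (\ref{pot}) and Step 2, $P\lesssim1$ on the circle. Furthermore,
\[
\lim_{y\to y_j}|y-y_j|e^{g(y,y_j)}=\frac{2u(y_j)}{u'(y_j)}=\frac{2\tau_j\sqrt{1+\gamma\tau_j^2}}{\tau'(y_j)}\lesssim1 ,
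\]
and $k'g(y_j,\infty)\ge kg(y_j,\infty)$, both sides being zero when $\gamma=0$. So (\ref{pot}) gives
\[
\log|P'(y_j)|\ge-\Psi_j-O(\log M).
\]
Using $P/P'(y_j)$ as a trial polynomial, we obtain
\begin{equation}\label{upper}
w_j\sigma_j\lesssim\sqrt N\,e^{\Psi_j}.
\end{equation}

\textit{Step 4: the lower bound in (i).} If $\gamma=0$, put $\phi(z)=z/R$ and $b(z)=1$. If $\gamma>0$, let $\phi$ and $b$ be conformal maps of $\Omega$ onto the unit disc, real on $[y_1,y_s]$, with $\phi(y_s)=0$, $b(\infty)=0$ and $b>0$ on $[y_1,y_s]$. Put $\zeta_l=\phi(y_l)$. In both cases
\[
b(y_j)=e^{-g(y_j,\infty)},\qquad\Big|\frac{\zeta_j-\zeta_l}{1-\zeta_j\zeta_l}\Big|=e^{-g(y_j,y_l)},\qquad\frac1{1-|\zeta_l|}\lesssim1 .
\]
For $\gamma>0$ the last bound follows from (\ref{green}) and $1\le u(y_s)/u(y_l)\le\tau_s$.

For $\deg P<k$, define $F_P=(Pb^k)\circ\phi^{-1}$ on the unit disc. Its Hardy space norm satisfies
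\begin{equation}\label{hardy}
\|F_P\|_{H^2}\lesssim\|P\|_R .
\end{equation}
This is immediate if $\gamma=0$. If $\gamma>0$, then $Pb^k$ is holomorphic on $\Omega$, including at infinity. The maximum principle bounds it by $\max_\Gamma|P|\le\sqrt k\,\|P\|_R$, and $k<k^*\lesssim1$.

Take $P=S_j$. Then $F_P$ has double zeros at $\zeta_l$ for $l\ne j$, and $F_P(\zeta_j)=b(y_j)^k$. Dividing out the Blaschke factors and evaluating at $\zeta_j$ gives
\[
e^{\Psi_j}\le\frac{\|F_P\|_{H^2}}{\sqrt{1-\zeta_j^2}}\lesssim\|S_j\|_R\le\frac{\|P_j\|_R}{R-y_s}\lesssim\frac{w_j\sigma_j}{\sqrt N}.
\]
Together with (\ref{upper}) and $w_j=Nq_jp_j$, this proves (i). Note that this lower bound holds with any $\gamma>0$ in the definition of $\Psi_j$, provided that $k\lesssim1$.

\textit{Step 5: proof of (ii).} Put
\[
E(\zeta)=\prod_l(1-\zeta_l\zeta),\qquad\nu_1=\sum_l\frac{w_l}{b(y_l)^kE(\zeta_l)^2}\,\delta_{\zeta_l}.
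\]
Then $m(P)=\int F_PE^2\,d\nu_1$. Let $\nu_1'$ be the Gauss rule with $s-1$ nodes for $\nu_1$, and let $\tilde Q$ be its monic nodal polynomial. The weights of this rule are positive, its nodes strictly interlace the $\zeta_l$, and it is exact up to degree $2s-3$. Reversing the change of nodes and weights above, with the same $\phi$, $b$ and $E$, produces a beam with $s-1$ lines in $(p_s,p_1)$ and $m'(P)=\int F_PE^2\,d\nu_1'$.

Hermite's formula for the interpolation error gives
\[
(m-m')(P)=\int\tilde Q(\zeta)^2\,\frac1{2\pi i}\oint_{|v|=1}\frac{F_P(v)E(v)^2}{\tilde Q(v)^2(v-\zeta)}\,dv\;d\nu_1(\zeta).
\]
For $|v|=1$ we have $|E(v)|=\prod_l|v-\zeta_l|$. By interlacing, $\log|E(v)/\tilde Q(v)|$ is at most $\log2$ plus the variation of $x\mapsto\log|v-x|$ over the convex hull of the $\zeta_l$. This variation is $O(\log M)$. So, by (\ref{circle}), (\ref{hardy}) and duality,
\[
|m-m'|\lesssim N^{-1/2}\int\tilde Q^2\,d\nu_1 .
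\]
The orthogonal polynomial $\tilde Q$ minimises this integral among monic polynomials of degree $s-1$. Comparing it with $\prod_{l\ne j}(\zeta-\zeta_l)$ and using (\ref{upper}), we obtain for every $j$
\[
|m-m'|\lesssim\frac{w_je^{-\Psi_j}}{\sqrt N\,(1-\zeta_j^2)^2}\lesssim\frac1{\sigma_j}.
\]
The two data laws have Hellinger affinity $\exp\{-\frac12\sum_i(\sqrt{m_i}-\sqrt{m_i'})^2\}$. Their total variation distance is therefore at most $|m-m'|$. \eop

\pf{Proof of Theorem \ref{T4}} Constants may depend on $Y$, $a$, $\kappa$ and the $O(1)$ term in $k$. We have $M=s^{O(1)}$ and $\Delta\asymp1/s$.

The right side of (\ref{edge}), divided by $s$, equals the right side of (\ref{edge2}) up to $O(1/s)$, locally uniformly in $\gamma\ge0$. The latter has a strictly negative derivative in $\gamma$, including at $0$. Hence the parameter $\gamma$ of Theorem \ref{T3} is $\gamma(\kappa)+O(1/s)$. When $k\ge\kappa^*s$, either this parameter is zero or $k=O(s)$, so in that case $kg_\gamma(y_j,\infty)=O(1)$.

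The functions $g_\gamma(y,y')+\log|y-y'|$ and $g_\gamma(y,\infty)$ are smooth for $\gamma\ge0$ and $y,y'$ in the band. The function $\log|y_j-Y(x)|$ is monotone on each side of $x=j/s$, so
\[
\sum_{l\ne j}\log|y_j-y_l|=s\int_0^1\log|y_j-Y(x)|\,dx+O(\log s).
\]
Finally, the expression maximised in (\ref{Psi}) changes by $O(s^{-1}\log s)$ when $y$ changes by $O(1/s)$. Thus $\max_j\Psi_j=s\Psi(\kappa)+O(\log s)$, and Theorem \ref{T3}(i) gives
\begin{equation}\label{final}
\max_j\sigma_j=N^{-1/2}e^{s\Psi(\kappa)}s^{O(1)} .
\end{equation}
For $k=2s$ we have $P_j=(z-y_j)\omega_j^2/\omega_j(y_j)^2$. Its maximum modulus on the circle is attained at $-R$ and is within a factor $\sqrt k$ of $\|P_j\|_R$. By (\ref{circle}), this gives (\ref{final}) with the stated $\Psi(2)$.

We have $\Psi(\kappa^*)>0$, because $g_0(y,y')>0$ and $g_0(y,\infty)=0$. Since $\sigma_j$ does not increase with $k$, (\ref{final}) shows that $\Psi$ is nonincreasing. For $2<\kappa<\kappa'<\kappa^*$, apply Step 4 of the previous proof with $k=\lfloor\kappa s\rfloor$ and $\gamma=\gamma(\kappa')>0$. Comparison with (\ref{final}) gives
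\[
\Psi(\kappa)\ge\Psi(\kappa')+(\kappa'-\kappa)\min_{Y(0)\le y\le Y(1)}g_{\gamma(\kappa')}(y,\infty)>\Psi(\kappa').
\]
So $\Psi$ is strictly decreasing on $(2,\kappa^*]$.

In case (a), take $L=\log N$, and let $C$ be the constant of Theorem \ref{T1}. The function $(\log N)^{2C+2}/\sqrt N$ is eventually decreasing. Hence (\ref{final}) gives $L^{2C+2}\rho/\Delta\to0$ if $B$ is large enough, and Theorem \ref{T1} gives the claims about the mle. To recover $s$, choose the least number of lines for which the best fit has deviance at most $(\log\sum_iX_i)^{C+1}$. Since $\log\sum_iX_i/\log N\to1$ in probability, Theorem \ref{T1}(i) shows that this number equals $s$ with probability tending to one.

In case (b), (\ref{final}) gives $\max_j\sigma_j\to\infty$ if $B$ is large enough. Since $|\hat p_j-p_j|\le1$, we get $d_p\to1$. The last claim follows from Theorem \ref{T3}(ii). \eop

\section*{References}
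\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Anevski, D., Hall-Wilton, R., Kanaki, K. \& Pastukhov, V. (2016). A stochastic process approach to multilayer neutron detectors. arXiv:1612.01934.
\item Anevski, D. \& Pastukhov, V. (2018). Estimating the distribution of marks of a homogeneous marked Poisson process. arXiv:1808.09448.
\item Batenkov, D., Goldman, G. \& Yomdin, Y. (2021). Super-resolution of near-colliding point sources. \textit{Inf. Inference} 10.
\item Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. \textit{Theory Probab. Appl.} 49, 311--323.
\item Bertero, M., Boccacci, P. \& Pike, E. R. (1982). On the recovery and resolution of exponential relaxation rates from experimental data. \textit{Proc. Roy. Soc. London A} 383.
\item Gonchar, A. A. \& L\'opez Lagomasino, G. (1978). On Markov's theorem for multipoint Pad\'e approximants. \textit{Math. USSR-Sb.} 34.
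\item Heinrich, P. \& Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \textit{Ann. Statist.} 46, 2844--2870.
\item Hundrieser, S., Manole, T., Litskevich, D. \& Munk, A. (2025). Local Poisson deconvolution for discrete signals. arXiv:2508.00824.
\item Katz, R., Diab, N. \& Batenkov, D. (2023). On the accuracy of Prony's method for recovery of exponential sums with closely spaced exponents. arXiv:2302.05883.
\item Le, D., Pham, T., Rinaldo, A. \& Ho, N. (2026). Weak limits of parameter estimation in strongly identifiable mixture models. arXiv:2610.25857.
\item Nguyen, H., Le, D., Rinaldo, A. \& Ho, N. (2026). On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179.
\item Prokhorov, V. A., Saff, E. B. \& Yattselev, M. (2009). Ratios of norms for polynomials and connected $n$-width problems. \textit{Complex Anal. Oper. Theory} 3.
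\item Saff, E. B. \& Totik, V. (1997). \textit{Logarithmic Potentials with External Fields}. Springer.
\item Wu, Y. \& Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \textit{Ann. Statist.} 48.
\end{list}

\end{document}
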